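# The Computational Cost of Identified, Variation Independent Parametrizations of Instrumental Variable Models

Claude

*Autonomous unpublished manuscript*

**Summary**

We study the instrumental variable model in which the instrument, exposure and response take $Q$, $K$ and $M$ values. For binary variables, Richardson, Evans and Robins gave explicit parameters that are both identified and variation independent. We show that, unless the polynomial hierarchy collapses, no continuous parametrizations with both properties allow one observation to be simulated at a cost polynomial in $QKM$. Cost means circuit size, including the parameter digits read. The result holds for a binary response, and even if the model need only be matched to a small fixed tolerance. Under a stronger, exponential hardness assumption, the least cost of a closely matching parametrization is $\exp\{\Theta(\min(Q,K\log M))\}$, up to polynomial factors. Without Defiers the cost is always polynomial. The obstacle is global identification. We construct a polynomial-time, variation independent parametrization that has non-singular Fisher information and misses only an arbitrarily thin boundary layer. Unless NP = FewP, parametrizations with this kind of regularity must give some distributions super-polynomially many parameter values.

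*Keywords and Phrases:* Computational Complexity; Defiers; Instrumental Variables; Invariance of Domain; Local Identification; Transparent Parametrization; Variation Independence.

## 1. INTRODUCTION

In a potential outcomes model the data usually inform only part of the parameter. Richardson, Evans and Robins (2011), henceforth RER, recommend "transparent" parametrizations, which keep that part separate from the rest. For the binary instrumental variable (IV) model they also make the identified coordinates variation independent, so that each can have its own prior and its own regression on covariates. Hirano *et al.* (2000) and Wang *et al.* (2021) give other such coordinates when there are no Defiers.

We ask how far this construction extends to variables with more levels. Existence is not the difficulty: the model is a polytope, so its interior is diffeomorphic to Euclidean space. The question is whether any of these coordinate systems can be used. We answer it, subject to complexity assumptions, with a lower bound that applies to all of them at once and an upper bound whose exponent has the same order.

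Earlier work on categorical IV models concentrates on inequalities. Pearl (1995) gave necessary conditions, Bonet (2001) showed that they are insufficient, and Song *et al.* (2024) obtained a full characterization. Boushehrian *et al.* (2026) prove lower bounds on the complexity of sharp analytical bounds. Such results do not limit parametrizations, which need only *generate* the distributions in a model and never have to recognize them.

Two other lines of work are closer to ours. For graphical exponential families it is hard to pass from canonical to mean parameters (Sly, 2010) and back (Bresler *et al.*, 2014; Montanari, 2015). Those theorems concern one coordinate system and leave open the possibility of a better one. Karp and Papadimitriou (1982) showed that the polytope of an NP-hard problem has no defining system of inequalities recognizable in NP, unless NP = coNP. Our lower bound is an analogue for parametrizations. Since a parametrization need not supply any inequality, we use a topological certificate instead.

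Section 2 gives the definitions and assumptions, and Section 3 illustrates the certificate in the binary case. Section 4 contains the upper and lower bounds. Section 5 shows that local identification is cheap, and examines its price in multiplicity. The longer proofs are in the appendix.

## 2. MODELS, PARAMETRIZATIONS AND COST

### 2.1. *Notation*

Let $Z\in\{1,\dots,Q\}$, $X\in\{1,\dots,K\}$ and $Y\in\{0,\dots,M-1\}$, where $Q,K,M\ge2$. We call $(Q,K,M)$ the *format*, and put
$$N=QKM,\qquad d=Q(KM-1),\qquad w=\min\{Q,\;K\log_2M\}.$$
The letters $c$ and $C$ denote positive constants that do not depend on the format.

A *table* is a conditional distribution $p(x,y\mid z)$. Tables span an affine space of dimension $d$, which we identify with $\mathbb R^d$ by dropping one cell from each arm. Distance is total variation in the worst arm:
$$\|p-q\|=\max_z\tfrac12\sum_{x,y}|p(x,y\mid z)-q(x,y\mid z)|.$$
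For $h\in\mathbb R^d$ this gives $|h|_\infty\le\|h\|\le d\,|h|_\infty$.

A *type* $t=(x_1,\dots,x_Q;\,y_1,\dots,y_K)$ lists the exposure taken under each assignment and the response to each exposure. Its table $a_t$ puts all the mass of arm $z$ on $(x_z,y_{x_z})$. Under randomization and the exclusion restriction, the observed model is
$$\mathcal P=\operatorname{conv}\{a_t\}.$$
The model without Defiers, $\mathcal P_{\rm mon}$, permits only types with $x_1\le\dots\le x_Q$.

In either model, $u$ denotes the average of $a_t$ over the permitted types. For $\mathcal P$ it is the uniform table. The set
$$\mathcal P[\delta]=(1-\delta)\mathcal P+\delta u$$
is the model with a boundary layer of relative width $\delta$ removed.

### 2.2. *Parametrizations*

Let $B=[0,1]^d$, $\delta\in(0,1)$ and $\varepsilon\ge0$. A *$(\delta,\varepsilon)$-parametrization* of $\mathcal P$ is a continuous map $\Phi$ from $B$ to the set of tables such that

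(i) $\Phi(B)$ contains $\mathcal P[\delta]$;

(ii) every point of $\Phi(B)$ is within $\varepsilon$ of $\mathcal P$.

It is *identified* if it is one-to-one. Variation independence is built in, because $B$ is a product. Increasing $\delta$ or $\varepsilon$ weakens the requirements. The definitions for $\mathcal P_{\rm mon}$ are the same.

The identified parameters used by RER define a homeomorphism from a product of open intervals onto the interior of the model. Any such map yields an identified $(\delta,0)$-parametrization: restrict it to a box containing the preimage of the compact set $\mathcal P[\delta]$, and rescale. The choice of non-identified parameters plays no part.

### 2.3. *Cost*

A *simulator* for $\Phi$ is a Boolean circuit that outputs a pair $(x,y)$. Its inputs are an arm $z$, some fair random bits, and a fixed number of leading binary digits of each coordinate of $\theta$. For every $z$, every $\theta\in B$ and every binary expansion of $\theta$, the law of the output must be within $N^{-4}$ of $\Phi(\theta)(\cdot,\cdot\mid z)$ in total variation. The *size* of the circuit counts inputs and gates.

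For a given format, let $T(\delta,\varepsilon)$ be the least size of a simulator, over **all** identified $(\delta,\varepsilon)$-parametrizations of $\mathcal P$.

A lower bound on $T$ allows a different formula for each format, with no charge for finding it. It covers simulation-based inference as well as likelihood evaluation. In particular, a parametrization has polynomial-size simulators if its likelihood can be evaluated in polynomial time and its box width and Lipschitz constant are at most $2^{N^C}$.

### 2.4. *Complexity Assumptions*

A graph $G$ with $m$ edges is given as a list of $m$ pairs of distinct vertices from $\{1,\dots,2m\}$. Let $\gamma(G)$ be the least fraction of monochromatic edges in any 3-colouring. A nondeterministic circuit accepts an input if some setting of its auxiliary inputs makes it output 1. Each lower bound below uses one of three unproved assumptions.

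**(H1)** $\mathrm{coNP}\not\subseteq\mathrm{NP/poly}$. If this fails, the polynomial hierarchy collapses (Yap, 1983).

**(H2)** For some $c>0$ and all large $m$, a nondeterministic circuit that accepts exactly the non-3-colourable graphs with $m$ edges has size at least $2^{cm}$. This is a circuit form of the nondeterministic exponential time hypothesis; compare Carmosino *et al.* (2016).

**(H3)** $\mathrm{NP}\ne\mathrm{FewP}$. Here FewP consists of the languages with an NP verifier that accepts at most polynomially many witnesses per input (Allender and Rubinstein, 1988).

We also use a theorem of Petrank (1994). There is a rational $\gamma_0\in(0,1)$ such that every language in NP has a polynomial-time reduction sending members to graphs with $\gamma(G)=0$ and non-members to graphs with $\gamma(G)\ge\gamma_0$. We fix $\delta_0=\gamma_0/500$.

## 3. A BINARY ILLUSTRATION

Label the levels of three binary variables by 0 and 1. Let $p$ be the table in which $X=0$ and $Y=Z$, and consider the segment
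$$p_s=u+s(p-u).\tag{1}$$
Along this segment, the parameter $\psi_0$ in Equation (18) of RER equals
$$\log\frac{(1-s)(1-3s)}{(1+s)(1+3s)},$$
which diverges as $s$ increases to $1/3$.

Suppose a reader has a program that turns parameters into tables, but has never seen the instrumental inequalities. We can still convince this reader that $p\notin\mathcal P$. We present a very large parameter value, and the reader checks that it produces $p_s$ for some $s<1/3$. If $p$ belonged to $\mathcal P$, that table would lie in $\mathcal P[1/2]$, where the parameters have a fixed bound. It would then have both a moderate and a very large parameter value, contrary to identification.

Thus an identified parametrization supplies proofs that tables lie *outside* the model. In large formats, short proofs of this kind should not exist.

## 4. THE COST OF IDENTIFICATION

### 4.1. *Upper Bounds with and without Defiers*

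Let $\lambda(x,y\mid z)$ be an array that vanishes on the dropped cells, so that $\lambda\in\mathbb R^d$. Summing over permitted types, define
$$W(\lambda)=\sum_te^{\langle\lambda,a_t\rangle},\qquad \Lambda(\lambda)=\frac1{W(\lambda)}\sum_t e^{\langle\lambda,a_t\rangle}a_t.\tag{2}$$
This is the classical mean value map of an exponential family.

**Theorem 1.** *For either model, $\Lambda$ is an analytic diffeomorphism from $\mathbb R^d$ onto the interior. For every $\delta\in(0,1)$ it yields an identified $(\delta,0)$-parametrization with a simulator of size at most*
$$\{N+\log(1/\delta)\}^C\min\{3^Q,M^K\}\ \text{ for }\mathcal P,\qquad \{N+\log(1/\delta)\}^C\ \text{ for }\mathcal P_{\rm mon}.$$

Hence the approach of RER extends at polynomial cost if either the instrument or the exposure has boundedly many levels, or if there are no Defiers. From here on we consider only $\mathcal P$.

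### 4.2. *Boundary Parameters as Certificates*

Put $r=1/(2KM^2)$. Lemma 3 in the appendix shows that $\mathcal P$ contains the ball of radius $r$ about $u$.

**Lemma 1.** *Let $\Phi$ be an identified $(\delta,\varepsilon)$-parametrization with $\delta<1/2$. Let $p$ be a table, and define $p_s$ by (1) for $0\le s\le1-2\delta$.*

(i) *If $p\in\mathcal P$, then $\|\Phi(\theta)-p_s\|\ge\delta r$ for all $\theta\in\partial B$ and all such $s$.*

(ii) *If $p$ is farther than $2\delta+\varepsilon$ from $\mathcal P$, then $\Phi(\theta)=p_s$ for some $\theta\in\partial B$ and some such $s$.*

*Proof:* We use invariance of domain: a continuous injection from an open subset of $\mathbb R^d$ into $\mathbb R^d$ has open image.

(i) If $\|h\|<\delta r$, then
$$p_s+h=sp+(1-2\delta-s)u+\delta(u+h/\delta)+\delta u\in\mathcal P[\delta].$$
So $\Phi(B)$ contains the open ball $U$ of radius $\delta r$ about $p_s$. Since $B$ is compact, $\Phi^{-1}$ is continuous. Therefore $\Phi^{-1}(U)$ is open in $\mathbb R^d$. Being contained in $B$, it misses $\partial B$.

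(ii) We have $p_0=u\in\Phi(B)$. The endpoint $p_{1-2\delta}$ is within $2\delta$ of $p$, so it is farther than $\varepsilon$ from $\mathcal P$ and lies outside $\Phi(B)$. Take the largest $s$ for which $p_s$ lies in the compact set $\Phi(B)$. This point is not interior to $\Phi(B)$. The image of the interior of $B$ is open, so $p_s\in\Phi(\partial B)$. □

The gap in (i) does not depend on the smoothness or conditioning of $\Phi$. This is why simulated data suffice to check the certificate.

### 4.3. *Lower Bounds with Defiers*

To apply Lemma 1 we encode graphs as tables, using a format whose $w$ is linear in the number of edges.

**Lemma 2.** *Let $1\le m\le w/160$. From a graph $G$ with $m$ edges one can compute, in time polynomial in $N$, a rational table $p_G$ such that*

(i) *$p_G\in\mathcal P$ if $\gamma(G)=0$;*

(ii) *$\|p_G-q\|\ge\gamma(G)/160$ for every $q\in\mathcal P$.*

Together the two lemmas give an unconditional statement.

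**Proposition 1.** *Let $1\le m\le w/160$ and $1/(4Q)\le\delta<1/2$. There is a nondeterministic circuit of size at most $N^C\,T(\delta,\varepsilon)^2$ which, among graphs with $m$ edges, rejects those with $\gamma(G)=0$ and accepts those with $\gamma(G)>160(2\delta+\varepsilon)$.*

Our main result follows from it.

**Theorem 2.**

(i) *Assume (H1). In the formats $(n,n,2)$, the cost $T(\delta_0,\delta_0)$ is not bounded by any polynomial in $n$.*

(ii) *Assume (H2). In every format, and for all $\delta,\varepsilon\le1/(4Q)$,*
$$T(\delta,\varepsilon)\ge N^{-C}\,2^{cw}.$$

*Proof:* (i) Suppose the cost is polynomial, and take $n=160m$. For all large $m$ we have $\delta_0\ge1/(4n)$, and $480\delta_0<\gamma_0$. Proposition 1 then gives polynomial-size nondeterministic circuits that reject when $\gamma(G)=0$ and accept when $\gamma(G)\ge\gamma_0$. Composing them with Petrank's reduction places coNP in NP/poly.

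(ii) It suffices to treat $\delta=\varepsilon=1/(4Q)$. Suppose $w$ is large, and let $m=\lfloor w/160\rfloor$. A graph that is not 3-colourable has
$$\gamma(G)\ge1/m\ge160/Q>160(2\delta+\varepsilon).$$
Proposition 1 and (H2) give $N^CT^2\ge2^{cm}$, which is the claim after renaming constants. Bounded values of $w$ are covered by increasing $C$. □

**Corollary 2.1.** *Assume (H2), and let $T=T(1/(4Q),0)$. Then $N^{-C}2^{cw}\le T\le N^C3^w$. Hence $T$ is polynomial in $N$ over a class of formats if and only if $w=O(\log N)$ on that class.*

Thus no change of coordinates improves on (2) by more than polynomial factors and a constant in the exponent.

*Remark:* The map (2) can be evaluated in polynomial space. An unconditional version of Theorem 2(i) would therefore prove that $\mathrm{PSPACE}\not\subseteq\mathrm{P/poly}$.

## 5. REPLACING GLOBAL BY LOCAL IDENTIFICATION

One might suspect that $\mathcal P$ is simply too complicated for any $d$ smooth, non-degenerate parameters to describe cheaply. We show that this is not so.

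Let $S=\lceil N+\log_2(1/\delta)\rceil$. Call a family of $(\delta,\varepsilon)$-parametrizations *regular* if the following hold with $R=2^{S^C}$, for some integer $C$:

(a) $\Phi$ is twice continuously differentiable, $D\Phi$ is invertible, and $(D\Phi)^{-1}$ and $D^2\Phi$ have operator norms at most $R$ on $B$, with respect to $|\cdot|_\infty$;

(b) $\mathcal P[\delta]\subseteq\Phi([1/R,\,1-1/R]^d)$;

(c) a single deterministic algorithm computes $\Phi(\theta)$ and $D\Phi(\theta)$ to $b$ binary places, for rational $\theta$, in time polynomial in $S$, $b$ and the length of $\theta$.

### 5.1. *A Polynomial-Time Parametrization in Every Format*

**Theorem 3.** *For every format and every $\delta=2^{-k}$, $k\ge1$, there is an analytic $(\delta,0)$-parametrization of $\mathcal P$ with values in the interior of $\mathcal P$. These parametrizations form a regular family, and have simulators of size polynomial in $N+k$.*

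All cell probabilities are positive and $D\Phi$ is invertible. The Fisher information is therefore non-singular everywhere, provided each arm has positive probability.

The parametrization has the closed form
$$\Phi(\tau,v)=f(\tau)+\rho\big((2+v_1)\cos\omega\tau-2,\ (2+v_1)\sin\omega\tau,\ v_2,\ \dots,\ v_{d-1}\big),\tag{3}$$
where $f$ is a trigonometric curve that passes close to every point of $\mathcal P[\delta]$. Trigonometric search curves were used by Cukier *et al.* (1973). The rapid rotation, which controls the derivative, is borrowed from the spirals of Nash (1954).

Theorem 3 shows that Theorem 2 does not follow merely from the difficulty of deciding membership in $\mathcal P$. Every requirement in the definition of $T$ can be met cheaply once "one-to-one" is weakened to "locally one-to-one".

### 5.2. *The Number of Equivalent Parameter Values*

An analyst might accept a few parameter values for each table. This compromise is also unavailable.

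**Theorem 4.** *Assume (H3). For any regular family of $(\delta_0,\delta_0)$-parametrizations in the formats $(n,n,2)$, the quantity*
$$\mu_n=\max_{p\in\mathcal P[\delta_0]}\#\,\Phi^{-1}(p)$$
*is not bounded by any polynomial in $n$.*

When $p$ is the true table, each of these preimages is an isolated global maximum of the expected log-likelihood. Table 1 collects the results.

**Table 1:** *Cost of variation independent parametrizations, for $\delta=1/(4Q)$ and $\varepsilon=0$.*

| Model | Identification | Cost | Assumption |
|---|---|---|---|
| No Defiers | Global | Polynomial | None |
| With Defiers | Global | Not polynomial | (H1) |
| With Defiers | Global | $2^{\Theta(w)}$, up to powers of $N$ | (H2) |
| With Defiers | Polynomially many values per table | No regular family exists | (H3) |
| With Defiers | Local | Polynomial | None |

## APPENDIX

We begin with two facts about the shape of the models. For an array $\lambda$, let $o_z(\lambda)$ be the difference between its largest and smallest entries in arm $z$.

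**Lemma 3.** (i) *In either model, $\max_t\langle\lambda,a_t\rangle-\min_t\langle\lambda,a_t\rangle\ge o_z(\lambda)/2$ for every $z$. In particular, both models have dimension $d$.*

(ii) *$\mathcal P$ contains the closed ball of radius $r=1/(2KM^2)$ about $u$.*

*Proof:* Arm $z$ has cells $(x,y)$ and $(x',y')$ with $x\ne x'$ whose entries differ by at least $o_z/2$. If the two extreme entries have different exposures, take those. Otherwise, any cell with another exposure differs from one of them by that much.

(i) Fix responses with $y_x=y$ and $y_{x'}=y'$. Use exposure 1 in the arms before $z$ and exposure $K$ in the arms after $z$. Taking $x_z=x$ or $x_z=x'$ gives two monotone types with the required difference.

(ii) Draw $Y_1,\dots,Y_K$ independently and uniformly. Then
$$\max_t\langle\lambda,a_t\rangle-\langle\lambda,u\rangle\ \ge\ \sum_zE\Big[\max_x\lambda(x,Y_x\mid z)-\frac1K\sum_x\lambda(x,Y_x\mid z)\Big].$$
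Each bracket is non-negative. It is at least $o_z/(2K)$ on the event $\{Y_x=y,\ Y_{x'}=y'\}$, which has probability $M^{-2}$. So the right side is at least $r\sum_zo_z$.

If $h$ sums to zero in each arm and $\|h\|\le r$, then $\langle\lambda,h\rangle\le r\sum_zo_z$. Hence no hyperplane separates $u+h$ from $\mathcal P$. □

### A.1. *Proof of Theorem 1*

For an exponential family with finite, full-dimensional support, the mean value map is a homeomorphism onto the interior of the convex hull of the support (Brown, 1986, Theorem 3.6). By Lemma 3(i) this applies to $\Lambda$. The map is analytic, and its Jacobian is a positive definite covariance matrix with entries of absolute value at most $1/4$.

We next bound the parameters, following an argument of Singh and Vishnoi (2014). Let $A$ be the number of permitted types, so that $\log A\le Q\log K+K\log M\le N$. Write $H=\max_t\langle\lambda,a_t\rangle$. Since $u=\Lambda(0)$ is interior, every $p=(1-\delta)q+\delta u$ with $q$ in the model equals $\Lambda(\lambda)$ for some $\lambda$. The entropy of the corresponding law on types is $\log W-\langle\lambda,p\rangle$, and $\log W\ge H$. Therefore
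$$\log A\ \ge\ H-\langle\lambda,p\rangle\ \ge\ \delta\,(H-\langle\lambda,u\rangle)\ \ge\ \frac{\delta\,|\lambda|_\infty}{2A},$$
where the last step uses Lemma 3(i) and the zero entry in each arm.

Let $L$ be the least power of two exceeding $2A\log A/\delta$. Then $\Phi(\theta)=\Lambda(L(2\theta-\mathbf 1))$ is an identified $(\delta,0)$-parametrization. By the Jacobian bound, $O(N+\log(1/\delta))$ digits of each coordinate determine $\Phi(\theta)$ to within $N^{-7}$.

It remains to evaluate $\Lambda$. Put $g_z(x,y)=e^{\lambda(x,y\mid z)}$. For $\mathcal P$,
$$W=\sum_{y_1,\dots,y_K}\ \prod_z\ \sum_xg_z(x,y_x),$$
which takes $M^KN^C$ operations. Alternatively, for subsets $I\subseteq\{1,\dots,Q\}$, set $W_0(I)=\mathbb 1\{I=\emptyset\}$ and
$$W_x(I)=\sum_{I'\subseteq I}W_{x-1}(I\setminus I')\sum_y\prod_{z\in I'}g_z(x,y).\tag{4}$$
Here $I'$ is the set of arms in which exposure $x$ is taken. Then $W=W_K(\{1,\dots,Q\})$, which takes $3^QN^C$ operations. For $\mathcal P_{\rm mon}$, restrict (4) to initial segments $I$ and final segments $I'$ of $I$. This takes $N^C$ operations.

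The numerator of $\Lambda(\lambda)(x,y\mid z)$ is given by the same computation, with the other weights in arm $z$ set to zero.

These computations only add and multiply non-negative numbers, and each monomial is affected by at most $2^{O(N)}$ roundings. Floating point arithmetic with $O(N+\log(1/\delta))$ bits thus gives every cell probability to within $N^{-7}$. A draw from the resulting distribution, accurate to $N^{-5}$, needs only $O(\log N)$ fair bits. □

### A.2. *Proof of Lemma 2*

The table $p_G$ must be computable without knowing a colouring. We achieve this by permuting colours at random, as in Goldreich *et al.* (1991), and splitting each colour into two additive shares. Feige and Kilian (1998) used randomized witnesses for a related purpose.

*Storing a colouring in a response type.* Take the three colours to be the non-zero elements of $\mathbb Z_2^2$. Give each vertex $i$ two shares $\alpha_i,\beta_i\in\mathbb Z_2^2$, so that there are $4m$ $\alpha$-bits and $4m$ $\beta$-bits. We have
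$$\lfloor K/2\rfloor\,\lfloor\log_2M\rfloor\ \ge\ (K\log_2M)/6\ \ge\ 4m.$$
Hence each $\alpha$-bit can be given its own position among the lowest $\lfloor\log_2M\rfloor$ binary digits of $y_1,\dots,y_{\lfloor K/2\rfloor}$. The $\beta$-bits are placed likewise in the remaining $y_x$.

Every response type now determines all the shares. Conversely, a choice of shares determines a response type, by setting unused digits to zero. No $y_x$ stores bits of both kinds.

*The table.* An edge $e=\{i,j\}$ involves eight bits. Call a pattern of these bits *good* if $\alpha_i+\beta_i$ and $\alpha_j+\beta_j$ are distinct and non-zero. There are 96 good patterns and 160 bad ones. Use one arm $z=(e,\kappa)$ for each edge $e$ and bad pattern $\kappa$. This needs $160m\le Q$ arms, and any remaining arms copy the first.

For a response type whose pattern on $e$ is good, let $X_z$ be the exposure level that stores the first bit at which this pattern differs from $\kappa$. Let $\nu_e$ be the law under which the pattern on $e$ is uniform over the good patterns and all other shares are independent and uniform. Define $p_G(\cdot,\cdot\mid z)$ to be the law of $(X_z,Y_{X_z})$ under $\nu_e$. Each entry is a sum of at most 96 explicit rational numbers.

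*Proof of* (i). Let $\chi$ be a proper colouring. Draw a uniform permutation $\sigma$ of the colours and independent uniform shares $\alpha_i$, and set $\beta_i=\alpha_i+\sigma(\chi_i)$. Call this law $\nu$. Every edge has a good pattern, so all the $X_z$ are defined and we obtain a distribution over types.

Fix $e=\{i,j\}$. The pair $(\sigma(\chi_i),\sigma(\chi_j))$ is uniform over ordered pairs of distinct colours, and is independent of all the $\alpha$'s. So the pattern on $e$ and the $\alpha$'s have the same joint law under $\nu$ as under $\nu_e$. The $\beta$'s are also independent, uniform and independent of $\sigma$, so the same is true with the $\beta$'s in place of the $\alpha$'s.

The event $\{X_z=x,\ Y_x=y\}$ depends only on the pattern on $e$ and on shares of one kind. Its probability under $\nu$ is therefore $p_G(x,y\mid z)$, and so $p_G\in\mathcal P$.

*Proof of* (ii). For $z=(e,\kappa)$, let $E_z$ be the set of cells $(x,y)$ such that level $x$ stores a bit of $e$ at which $y$ disagrees with $\kappa$. By construction, $p_G(E_z\mid z)=1$.

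Take any type. Colour vertex $i$ by $\alpha_i+\beta_i$, replacing zero by a fixed colour. At least $\gamma(G)m$ edges are monochromatic, and each such edge $e$ has a bad pattern $\kappa$. In the arm $z=(e,\kappa)$ this type falls outside $E_z$, whichever exposure it takes.

Thus, for any $q\in\mathcal P$, the average of $1-q(E_z\mid z)$ over the $160m$ arms is at least $\gamma(G)/160$. □

### A.3. *Proof of Proposition 1*

Let $\Phi$ be an identified $(\delta,\varepsilon)$-parametrization with a simulator of size $T=T(\delta,\varepsilon)$. Put $\eta=1/(64N^2)$. Since $N\ge8$ and $QK\ge4$,
$$N^{-4}\le\eta,\qquad\delta r\ge\frac1{8QKM^2}\ge32\eta.$$

We first remove the randomness, as in Adleman (1978). There are at most $2^T$ arrays $D$ of input digits. Run the simulator $n_0$ times in each arm, and let $\hat p(D)$ be the table of frequencies. Apply Hoeffding's inequality and a union bound over the $N$ cells and all $D$. For some $n_0=O(N^7T)$, there is then a single choice of random bits that puts every frequency within $\eta/N$ of its expectation, for every $D$. Fix these bits. Whenever $D$ begins an expansion of $\theta$,
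$$\|\hat p(D)-\Phi(\theta)\|\le2\eta.\tag{5}$$

On input $G$, the nondeterministic circuit computes $p=p_G$. It guesses a multiple $s$ of $\eta$ in $[0,1-2\delta]$. It also guesses an array $D$ in which the digits of some coordinate are all 0 or all 1. These are exactly the arrays that begin expansions of points of $\partial B$. The circuit accepts if
$$\|\hat p(D)-p_s\|\le16\eta.$$
Its size is at most $N^CT^2$.

If $\gamma(G)=0$, then $p\in\mathcal P$. By Lemma 1(i) and (5), every guess gives distance at least $30\eta$, so the circuit rejects.

If $\gamma(G)>160(2\delta+\varepsilon)$, then Lemmas 2(ii) and 1(ii) give $\theta\in\partial B$ and $s^*$ with $\Phi(\theta)=p_{s^*}$. Guess the digits of $\theta$, and round $s^*$ down to a multiple of $\eta$. The distance is at most $3\eta$, so the circuit accepts. □

### A.4. *Proof of Theorem 3*

*A latent class representation.* Consider mixtures of $d+1$ classes, within each of which all the potential outcomes $X_z$ and $Y_x$ are independent. Write the class weights and all the marginal laws in stick-breaking coordinates. This gives a polynomial map $F:[0,1]^\ell\to\mathcal P$, with $\ell\le N^C$, that can be evaluated in $N^C$ operations.

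Single types are possible classes, so $F$ is onto by Carathéodory's theorem. It is affine in each coordinate, and $\mathcal P$ has diameter at most 1. Hence $\|F(\xi)-F(\xi')\|\le\sum_i|\xi_i-\xi_i'|$.

*The curve.* Set
$$\rho=\frac{\delta r}{6d},\qquad J=\Big\lceil\frac{16\ell}\rho\Big\rceil,\qquad V=4\ell J^\ell,\qquad\omega=\frac{64V}\rho,$$
$$\xi_i(\tau)=\tfrac12\{1+\cos(2\pi J^{i-1}\tau)\},\qquad f(\tau)=(1-\delta)F(\xi(\tau))+\delta u.$$
Then $\|f'\|\le V$.

Any point of $[0,1]^\ell$ has coordinates $\tfrac12(1+\cos2\pi\phi_i)$ with $\phi_i\in[0,1)$. Let $\tau_0=\sum_i\lfloor J\phi_i\rfloor J^{-i}$. The fractional part of $J^{i-1}\tau_0$ is within $1/J$ of $\phi_i$. So every point of $\mathcal P[\delta]$ is within $\pi\ell/J\le\rho/4$ of $f(\tau_0)$, for some $\tau_0\in[0,1]$.

Define $\Phi$ by (3) on $[-1,2]\times[-1,1]^{d-1}$, and rescale this box to $B$.

*The image lies in the interior.* The second term of (3) has norm at most $5d\rho<\delta r$. Lemma 3(ii) now gives the claim.

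*The image contains $\mathcal P[\delta]$.* Given $p\in\mathcal P[\delta]$, choose $\tau_0$ as above. Choose an interval $I\subseteq[0,1]$ of length $4\pi/\omega$ that contains $\tau_0$. On $I$,
$$\|p-f(\tau)\|\le\rho/4+4\pi V/\omega\le\rho/2.$$
Therefore
$$\zeta(\tau)=(2,0,\dots,0)+\{p-f(\tau)\}/\rho$$
is within $1/2$ of $(2,0,\dots,0)$ in every coordinate. The point $(\zeta_1,\zeta_2)$ has radius in $[1.5,2.6]$ and a continuous polar angle $\vartheta(\tau)\in(-\pi/2,\pi/2)$.

Across $I$, the function $\omega\tau-\vartheta(\tau)$ rises by at least $3\pi$, so it equals a multiple of $2\pi$ at some $\tau$. At that $\tau$, let $v_1$ be the radius minus 2, and let $v_j=\zeta_{j+1}$ for $j\ge2$. Then $\Phi(\tau,v)=p$. After rescaling, this preimage lies in $[1/5,4/5]^d$, which also gives (b).

*The Jacobian.* In the first two coordinates, use the tangential and radial unit vectors at angle $\omega\tau$. The columns $\partial\Phi/\partial v_j$ are $\rho$ times the $d-1$ non-tangential basis vectors. The tangential component of $\partial\Phi/\partial\tau$ is at least $\rho\omega-2V=62V$, and its other components are at most $2V$ in absolute value. In this basis the Jacobian is triangular and invertible, and every entry of its inverse is at most $1/\rho$ in absolute value.

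Finally, $1/\rho$, $J^\ell$ and $\omega$ have a number of digits polynomial in $N+k$. The entries of the first and second partial derivatives of $F$ are bounded by 2. So the first and second derivatives of $\Phi$ are at most $2^{S^C}$, which completes (a). Sines and cosines can be evaluated in polynomial time, which gives (c). The simulator reads polynomially many digits, evaluates $\Phi$, and samples. □

### A.5. *Proof of Theorem 4*

Suppose $\mu_n$ is polynomially bounded, and take any language in NP. Apply Petrank's reduction to an input, obtaining a graph $G$ with $m$ edges. Let $n=160m$ and
$$p=(1-\delta_0)p_G+\delta_0u.$$
For members of the language, $p\in\mathcal P[\delta_0]$. It then has at most $\mu_n$ preimages, and by (b) one of them lies in $[1/R,1-1/R]^d$. For non-members, $p$ is at distance at least $\gamma_0/160-\delta_0>\delta_0$ from $\mathcal P$, so it has no preimage.

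We must turn each real preimage into only a few finite witnesses. For this we use shifted grids, as in Hochbaum and Maass (1985). Put
$$h=\frac1{10(d+1)R^2},\qquad g=\frac h{10(d+1)}=R^2h^2.$$
For $j=0,\dots,d$, grid $j$ consists of the cubes of side $h$ with corners in $h\{\mathbb Z+j/(d+1)\}^d$. A witness is a uniquely encoded pair consisting of $j$ and a cube $E\subseteq B$ of grid $j$.

Let $\theta$ be the centre of $E$, and define
$$\mathcal N(\xi)=\xi-D\Phi(\theta)^{-1}\{\Phi(\xi)-p\}.$$
By (a) and Taylor's theorem, $|\mathcal N(\xi)-\mathcal N(\theta)|_\infty\le R^2h^2=g$ for all $\xi\in E$. By (a) and (c), the verifier can compute a point $\tilde\theta$ within $g$ of $\mathcal N(\theta)$ in polynomial time. It accepts if $\tilde\theta$ lies in $E$ at distance more than $2g$ from $\partial E$.

If the witness is accepted, $\mathcal N$ maps $E$ into its interior. By Brouwer's fixed point theorem, the interior of $E$ contains a preimage of $p$. Cubes in one grid have disjoint interiors. So members have at most $(d+1)\mu_n$ accepted witnesses, and non-members have none.

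Conversely, let $\xi\in[1/R,1-1/R]^d$ be a preimage of $p$. Successive grids are shifted by $10g$. Each coordinate of $\xi$ is therefore at distance less than $5g$ from the grid values for at most one $j$. There are $d$ coordinates and $d+1$ grids, so in some grid $\xi$ is at least $5g$ from the boundary of its cube $E$. Since $h\le1/R$, this cube lies in $B$. Since $\mathcal N(\xi)=\xi$, we have $|\tilde\theta-\xi|_\infty\le2g$, and the witness is accepted.

The language thus belongs to FewP. As it was an arbitrary language in NP, this contradicts (H3). □
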